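# Online Bayesian Persuasion Without a List of Types: Minimax Regret for Ordered Receivers

Claude

*Autonomous unpublished manuscript*

**Abstract.** In online Bayesian persuasion, a sender faces receivers picked by an adversary from a finite list of known types. We show that an order on the states can replace the list. We assume that the prior is known, that every receiver's utility has increasing differences in state and action, and that the sender's utility is nondecreasing in both. The receivers are otherwise arbitrary and may all be different. Let $\Lambda=\ln(2/\mu_d)$, where $\mu_d$ is the prior probability of the highest state, so that $\Lambda=\ln 2d$ for $d$ equally likely states. With full information feedback, we obtain regret $O(\sqrt{\Lambda T}\log^{3/4}(2+T/\Lambda))$, with no further dependence on the numbers of states, actions or types. When only actions are observed, we obtain $O(T\min\{1,\Lambda/\log T\})$. Both rates are optimal up to constant factors in the worst case over priors. If $\mu_d\ge1/\mathrm{poly}(d)$, we also obtain polynomial-time no-$\alpha$-regret algorithms for every fixed $\alpha>0$. Without the order, such algorithms are ruled out in general unless $\mathsf{NP}\subseteq\mathsf{RP}$.

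## 1 Introduction

A sender in Bayesian persuasion [13] commits to a way of disclosing information in order to steer a receiver's decision. The best way to do so depends on the receiver's utility, which the sender seldom knows. Castiglioni, Celli, Marchesi and Gatti [6] addressed this by letting the sender learn against an adversarial sequence of receivers. With $d$ states, $m$ actions and $n$ types, they obtain cumulative regret $O(\sqrt{Td\log(nm^2+d)})$ when types are revealed after each round, and $\mathrm{poly}(n,m,d)\,T^{4/5}$ when only actions are. They also show that no polynomial-time algorithm has no $\alpha$-regret, for any $\alpha<1$, unless $\mathsf{NP}\subseteq\mathsf{RP}$.

Their sender still knows a great deal. She holds the exact utility function of every receiver who might appear, and builds her signals from those functions. A seller is unlikely to have such a list, but she does know that higher quality makes buying more attractive. We ask what can be achieved with this knowledge alone.

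### 1.1 Original contributions

We study *ordered* types: a higher state makes higher actions relatively more attractive to the receiver, and the sender weakly prefers higher actions and states (Definition 1). There is no restriction on the number of types or actions, or on the scale, precision or margins of the receivers' utilities. Receivers best respond exactly, and the benchmark is the best fixed signaling scheme in hindsight. For ordered types and a known prior, we prove the following.

- **Full information.** Our main result is a regret bound of $O(\sqrt{\Lambda T}\log^{3/4}(2+T/\Lambda))$ (Theorem 3). It is tight in the worst case over priors, including the exponent $3/4$ (Theorem 4). For a uniform prior, the quantity $d\log(nm^2+d)$ in the bound of [6] becomes $\log d\cdot\log^{3/2}T$.
- **Computation.** The offline problem has an approximation scheme with running time $e^{O(\Lambda/\varepsilon)}$ times a polynomial (Theorem 1). Inverse-polynomial accuracy remains NP-hard (Theorem 2).
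- **Partial information.** Regret $\alpha T+e^{O(\Lambda/\alpha)}\sqrt T$ is achievable, in polynomial time if $\alpha$ is fixed and $\mu_d\ge1/\mathrm{poly}(d)$ (Theorem 6). The resulting rate $T\min\{1,\Lambda/\log T\}$ is tight in the worst case over priors, even against one fixed receiver (Theorem 7).

Some ordinal knowledge is necessary. If the states are only partially ordered, sublinear regret with full information is possible exactly when there is a greatest state (Theorem 5).

The difficulty is that the sender's payoff is discontinuous in the posterior, and the adversary may place new discontinuities anywhere in each round. We round posteriors *upward* in stochastic dominance, which helps against all ordered receivers at once and costs a fraction $\delta$ of the prior. One such rounding gives only a $T^{2/3}$ bound. The improvement comes from observing that rounding an *optimal* scheme cannot raise its total payoff by more than $\delta T$, since the sender could otherwise pay for the rounding and beat the optimum. This takes the place of continuity and allows chaining across all values of $\delta$.

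### 1.2 Related works

Bernasconi et al. [3] improve the partial information bound of [6] to $\mathrm{poly}(n)\,\tilde O(\sqrt T)$, still with a known list. Unknown utilities have been studied for one fixed receiver [2], and for finitely many stochastic types in Stackelberg games when the type's identity is revealed [4]. Vurankaya and Topcu [20] consider a fixed unknown source of private information. These works do not assume an order, so our results do not subsume theirs. None of them allows a new adversarial utility function in every round.

The closest model is that of Babichenko et al. [1], whose monotonic utilities are our ordered types with two actions and a state-independent sender. In a single interaction, they show that ordinal knowledge limits the loss against a fully informed sender to $1/e$. The threshold receivers of Kolotilin et al. [15] are also ordered. Earlier receiver-independent discretizations of the posteriors [9, 5] rely on a Lipschitz objective or on relaxed incentive constraints. Ours needs neither.

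Several tools are borrowed. One-sided discretization is familiar from pricing [14], and the quantile representation of states appears in [1]. Our algorithm combines algorithmic chaining (see [7]) with the multiplicative update of [8]. Di Gregorio et al. [11] chain over monotone regions in stochastic bilateral trade. The factor $\log^{3/4}$ originates in planar matching [18, 16, 10]. Our coding argument adapts that multiscale analysis, using an estimate in the style of Jones [12], and our lower bound invokes Shor's theorem [18].

## 2 Preliminaries

The states are $\Theta=\{1,\dots,d\}$. The prior $\mu$ is known and has full support, and $\Lambda:=\ln(2/\mu_d)$. The sender commits to a signaling scheme, observes the state and sends a signal. The receiver then best responds to his posterior.

**Definition 1.** An *ordered type* consists of a finite, totally ordered action set, receiver's utilities $u_\theta(a)\in\mathbb R$ and sender's utilities $u^{\mathsf s}_\theta(a)\in[0,1]$ such that:

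1. $u_\theta(a')-u_\theta(a)$ is nondecreasing in $\theta$ whenever $a'>a$;
2. $u^{\mathsf s}_\theta(a)$ is nondecreasing in $\theta$ and in $a$.

Ties favor the sender: at posterior $\xi$, the receiver plays his highest best response $b_\xi$.

### 2.1 Posteriors and stochastic dominance

Let $\Xi=\Delta_\Theta$. A scheme is identified with a finitely supported distribution $\mathbf w$ on $\Xi$ with mean $\mu$, and $W$ is the set of these. For $f:\Xi\to[0,1]$ and any finitely supported distribution $\mathbf q$ on $\Xi$, let $f(\mathbf q)=\sum_\xi q_\xi f(\xi)$.

The *tails* of $\xi$ are $\bar\xi_i=\sum_{\theta\ge i}\xi_\theta$. We write $\xi\preceq\xi'$ if $\bar\xi_i\le\bar\xi'_i$ for all $i$. Equivalently, every nondecreasing function of the state has weakly larger mean under $\xi'$. We call $f$ *monotone* if it is nondecreasing for $\preceq$. The next lemma is standard comparative statics [19].

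**Lemma 1.** *For an ordered type, the sender's payoff $f(\xi)=\sum_\theta\xi_\theta u^{\mathsf s}_\theta(b_\xi)$ is monotone.*

*Proof.* Let $\xi\preceq\xi'$. Action $b_\xi$ is weakly better than every lower action at $\xi$, hence also at $\xi'$ by condition 1. Thus $b_{\xi'}\ge b_\xi$, and condition 2 applies. □

### 2.2 Examples

In the prosecutor/judge game, place innocence below guilt and acquittal below conviction. Both judges in [6, Appendix A] are ordered types. So is every judge who gains more from convicting a guilty defendant than an innocent one.

Our upper bounds use only the monotonicity of $f$. They therefore also cover public signals to many ordered receivers, provided the sender's payoff is nondecreasing in each action, as in a majority vote.

## 3 The online framework without a list of types

An oblivious adversary fixes any $T$ ordered types, with payoff functions $f^1,\dots,f^T$. The sender knows $\mu$ and $T$. In round $t$ she commits to $\mathbf w^t\in W$. With *full information feedback*, she then learns the type, and hence $f^t$. With *partial information feedback*, she learns only the action and her own payoff, besides the state and the signal. Her cumulative regret is
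$$R^T=\sup_{\mathbf w\in W}\sum_{t=1}^Tf^t(\mathbf w)-\mathbb E\sum_{t=1}^Tf^t(\mathbf w^t).$$
An algorithm has *no $\alpha$-regret* if $R^T-\alpha T$ is at most $T^{1-c}$ times a polynomial in the instance size, for some $c>0$. All constants hidden in asymptotic notation are absolute.

## 4 A universal set of posteriors and the offline problem

We first relax the requirement that posteriors average to the prior.

**Definition 2.** A finitely supported distribution $\mathbf q$ on $\Xi$ is *$\delta$-consistent* if $\sum_\xi q_\xi\bar\xi_i\le(1+\delta)\bar\mu_i$ for every $i$.

**Lemma 2.** *Given a $\delta$-consistent $\mathbf q$, one can compute in polynomial time a scheme with the following property. For each $\xi\in\mathrm{supp}(\mathbf q)$, a signal $s_\xi$ is sent with probability $q_\xi/(1+\delta)$ and induces a posterior $\succeq\xi$. In particular, the scheme earns at least $f(\mathbf q)/(1+\delta)$ for every monotone $f:\Xi\to[0,1]$.*

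We call this scheme the *implementation* of $\mathbf q$. The next lemma provides one set of posteriors that serves all ordered receivers.

**Lemma 3.** *For $\varepsilon\in(0,1]$, there are a set $D\subseteq\Xi$ of size $e^{O(\Lambda/\varepsilon)}$ and a map $\rho:\Xi\to D$ such that $\xi\preceq\rho(\xi)$ for all $\xi$, and the image under $\rho$ of every $\mathbf w\in W$ is $5\varepsilon$-consistent. The set $D$ can be listed in time $e^{O(\Lambda/\varepsilon)}$ times a polynomial in the input size.*

**Theorem 1.** *Given a distribution over finitely many ordered types and $\varepsilon\in(0,1]$, a scheme earning at least a fraction $1/(1+5\varepsilon)$ of the optimum can be computed in time $e^{O(\Lambda/\varepsilon)}$ times a polynomial in the input size.*

*Proof.* The average payoff $f$ is monotone. Maximize $f(\mathbf q)$ over the $5\varepsilon$-consistent distributions on $D$. This is a linear program, and by Lemma 3 its value is at least the optimum. Implement its solution. □

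For $\mu_d\ge1/\mathrm{poly}(d)$, this is a PTAS with exact best responses. The dependence on $1/\varepsilon$ cannot be polynomial unless $\mathsf P=\mathsf{NP}$.

**Theorem 2.** *For a uniform distribution over ordered types, it is NP-hard to approximate the sender's optimum within some inverse-polynomial additive error, even when $\Lambda\le6$.*

## 5 Full information feedback setting

**Theorem 3.** *For every prior, there is an algorithm with full information feedback such that, for every sequence of ordered types,*
$$R^T=O\Big(\sqrt{\Lambda T}\,\log^{3/4}(2+T/\Lambda)\Big).$$
*The same holds for every sequence of monotone functions $f^t:\Xi\to[0,1]$.*

Put $B=\lceil2\Lambda\rceil$ and $\delta_j=2^{7-j}$. For nonempty $C\subseteq\Xi$, let $\xi^C$ be the posterior with tails $\sup_{\xi\in C}\bar\xi_i$. It dominates every member of $C$, and $C\subseteq C'$ implies $\xi^C\preceq\xi^{C'}$.

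**Lemma 4.** *For every $J\ge0$, there are finite partitions $\mathcal P_0,\dots,\mathcal P_J$ of $\Xi$, each refining the previous one, and code lengths $H(C)\ge0$ with the following properties. Here $C_j(\xi)$ denotes the cell of $\mathcal P_j$ containing $\xi$.*

- *(a) $\sum_{C\in\mathcal P_j}2^{-H(C)}\le1$ for every $j$.*
- *(b) $\sum_{j=0}^J2^{-j}H(C_j(\xi))\le72B\sqrt{J+1}$ for every $\xi$.*
- *(c) For every $j$, the image of every $\mathbf w\in W$ under $\xi\mapsto\xi^{C_j(\xi)}$ is $\delta_j$-consistent, with strict inequalities.*

Counting cells separately at each level would give $J+1$ in place of $\sqrt{J+1}$. The saving comes from the fact that one posterior cannot be hard to describe at every scale.

Cells at different levels are treated as distinct objects. A distribution $\mathbf q$ on $\mathcal P_J$ gives a mass $q(C)$ to each cell of each level. We also view it as a distribution on the posteriors $\xi^C$, $C\in\mathcal P_J$. Let $Q$ be the polytope of such distributions that are $\delta_J$-consistent. By the strictness in (c), $Q$ contains a distribution of full support.

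Define losses
$$\ell^t(C)=\begin{cases}1-f^t(\xi^C)&\text{if }C\in\mathcal P_0,\\ f^t(\xi^{\mathrm{parent}(C)})-f^t(\xi^C)&\text{if }C\in\mathcal P_j,\ j\ge1,\end{cases}$$
and let $\ell^t_j(\mathbf q)=\sum_{C\in\mathcal P_j}q(C)\ell^t(C)$. Monotonicity gives $\ell^t(C)\in[0,1]$. Telescoping gives
$$\sum_{j=0}^J\ell^t_j(\mathbf q)=1-f^t(\mathbf q).\tag{1}$$

**Algorithm 1** (rates $\eta_0,\dots,\eta_J\in(0,1/2]$). Set $\pi^1(C)=2^{-H(C)}$. In round $t$:

1. Let $\mathbf q^t$ minimize, over $Q$, the function
$$G_t(\mathbf q)=\sum_{j=0}^J\frac1{\eta_j}\sum_{C\in\mathcal P_j}q(C)\ln\frac{q(C)}{\pi^t(C)}.$$
2. Commit to the implementation of $\mathbf q^t$.
3. Set $\pi^{t+1}(C)=\pi^t(C)(1-\eta_j\ell^t(C))$ for all $j$ and $C\in\mathcal P_j$.

**Lemma 5.** *Let $Q$ be any polytope of distributions on $\mathcal P_J$ containing one of full support. If (a) holds and the losses lie in $[0,1]$, then for every $\mathbf q\in Q$,*
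$$\sum_{t,j}\ell^t_j(\mathbf q^t)\le\sum_j\Big[(1+\eta_j)\sum_t\ell^t_j(\mathbf q)+\frac1{\eta_j}\sum_{C\in\mathcal P_j}q(C)H(C)\Big].$$

*Proof of Theorem 3.* If $T<4B$, the bound is trivial. Otherwise take
$$J=\big\lfloor\log_2\sqrt{T/B}\big\rfloor-1,\qquad\eta=\sqrt{B/T}\,(J+1)^{-1/4},\qquad\eta_j=2^j\eta\le\tfrac12.$$
Let $F=\sum_tf^t$ and $\mathrm{OPT}=\sup_{\mathbf w\in W}F(\mathbf w)$. Pick $\mathbf w^\star\in W$ with $F(\mathbf w^\star)\ge\mathrm{OPT}-1$. Let $\mathbf q^\star\in Q$ be the distribution it induces on $\mathcal P_J$, and put $F_j=\sum_{C\in\mathcal P_j}q^\star(C)F(\xi^C)$. Then
$$\mathrm{OPT}-1\le F_j\le(1+\delta_j)\,\mathrm{OPT}.\tag{2}$$
The left inequality is monotonicity. For the right one, Lemmas 4(c) and 2 give a scheme that earns at least $F_j/(1+\delta_j)$.

By (2), for $j\ge1$,
$$\sum_t\ell^t_j(\mathbf q^\star)=F_{j-1}-F_j\le\delta_{j-1}T+1\le2^{9-j}T.$$
The final bound also holds for $j=0$. Now (1), Lemma 5 and Lemma 4(b) give
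$$F_J-\sum_tf^t(\mathbf q^t)\le2^9\eta(J+1)T+\frac{72B\sqrt{J+1}}{\eta}=584\sqrt{BT}\,(J+1)^{3/4}.$$
Implementation loses at most a further $\delta_JT\le2^9\sqrt{BT}$, and $F_J\ge\mathrm{OPT}-1$. □

Algorithm 1 does not run in polynomial time. Its regret, however, cannot be improved.

**Theorem 4.** *For all $T\ge L\ge4$, there is a prior with $\Lambda\le L$ on which every algorithm with full information feedback has worst-case regret $\Omega(\sqrt{LT}\log^{3/4}(2+T/L))$ against ordered types with two actions. For the uniform prior and $T\ge\log_2d$, the worst-case regret is $\Omega(\sqrt{T\log d})$.*

Definition 1 also makes sense when the states are only partially ordered.

**Theorem 5.** *Let $\Theta$ be a partially ordered set of $d$ states, and consider full information feedback against ordered types. If $\Theta$ has a greatest state $\top$, regret $O(\sqrt{dT\log(2dT/\mu_\top)})$ is achievable. Otherwise $\Theta$ has distinct maximal states $\theta',\theta''$, and every algorithm has worst-case regret at least $(\mu_{\theta'}+\mu_{\theta''})T/4$.*

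In particular, with neither a list nor an order, regret is linear already for two states.

## 6 Partial information feedback setting

**Theorem 6.** *For every prior and $\alpha\in(0,1]$, there is an algorithm with partial information feedback such that, for every sequence of ordered types,*
$$R^T\le\alpha T+e^{O(\Lambda/\alpha)}\sqrt T.$$
*Its per-round running time is polynomial in the size of $\mu$, in $\log T$ and in $e^{\Lambda/\alpha}$. For $T\ge2$, a suitable $\alpha$ gives $R^T=O(T\min\{1,\Lambda/\log T\})$.*

For fixed $\alpha$ and $\mu_d\ge1/\mathrm{poly}(d)$, this is a polynomial-time no-$\alpha$-regret algorithm that is told nothing about the receivers beyond the order. Its slow rate for $\alpha\to0$ is unavoidable.

**Theorem 7.** *There is $c>0$ such that, for all $L\ge4$ and $T\ge2$, some prior with $\Lambda\le L$ and $O(\log T)$ states has the following property. Every algorithm with partial information feedback has regret at least $cT\min\{1,L/\log T\}-2$ against some fixed ordered type with $O(\log T)$ actions.*

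With a known list, both kinds of feedback allow $\tilde O(\sqrt T)$ regret [3]. Without it, the worst-case number of rounds needed for average regret $\varepsilon$ is polynomial in $1/\varepsilon$ under full information and exponential under partial information.

## 7 Discussion and future work

For ordered receivers, the single parameter $\Lambda$ replaces the numbers of states, actions and types in both the regret and the exponent of the running time. Our matching lower bounds hold for worst-case priors, and the exact rate for each individual prior remains open. So do the sharp rates for partial orders, and the case of a sender who prefers intermediate actions.

## A Proofs omitted from Section 4

### A.1 Proof of Lemma 2

Let $\nu$ be the mean of $\mathbf q$. Represent the state as $\theta=\max\{i:U\le\bar\mu_i\}$, with $U$ uniform on $(0,1]$. After seeing $\theta$, the sender samples $U$ from its conditional law.

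If $(1+\delta)U>1$, she sends a residual signal. Otherwise she sets $\vartheta=\max\{i:(1+\delta)U\le\bar\nu_i\}$, whose law conditional on this case is $\nu$. Since $U\le\bar\nu_\vartheta/(1+\delta)\le\bar\mu_\vartheta$, we have $\vartheta\le\theta$. She then sends $s_\xi$ with probability $q_\xi\xi_\vartheta/\nu_\vartheta$.

Signal $s_\xi$ has total probability $q_\xi/(1+\delta)$. Conditional on it, $\vartheta$ has law $\xi$, so the law of $\theta$ dominates $\xi$. The joint probabilities of $(\theta,\vartheta)$ are lengths of intersections of explicit intervals, so the scheme is computable in polynomial time. □

### A.2 Proof of Lemma 3

Let $r=1+\varepsilon$. Group the states by the value of $\lfloor\log_r(1/\bar\mu_i)\rfloor$, and let $i^\circ$ be the lowest state in the group of $i$. There are $O(\Lambda/\varepsilon)$ groups, and $\bar\mu_{i^\circ}\le r\bar\mu_i$.

Given $\xi$, let $c_i$ be $\bar\xi_{i^\circ}+\bar\mu_{i^\circ}$ rounded up to an integer power of $r$. Let $\rho(\xi)$ have $i$-th tail
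$$\min\Big\{1,\ \min_{l\le i}\,(c_l-\bar\mu_{l^\circ})\Big\}.$$
For $l\le i$, we have $c_l-\bar\mu_{l^\circ}\ge\bar\xi_{l^\circ}\ge\bar\xi_i$. Hence these are the tails of a posterior that dominates $\xi$. Under any $\mathbf w\in W$, the mean of the $i$-th tail is at most
$$(2r-1)\bar\mu_{i^\circ}\le(1+2\varepsilon)(1+\varepsilon)\bar\mu_i\le(1+5\varepsilon)\bar\mu_i.$$

The sequence $(c_i)$ is nonincreasing and constant on groups. Its values lie among the $O(\Lambda/\varepsilon)$ powers of $r$ in $[\mu_d,2r]$. There are $e^{O(\Lambda/\varepsilon)}$ such sequences. To list $D$, enumerate them and keep those for which the formula defines a posterior. □

### A.3 A gadget

This construction is used for Theorems 2 and 7. Fix an integer $K\ge1$ and $\beta\in(0,1/2]$. Take $d=2K+1$ and
$$\bar\mu_{l+1}=\frac14\Big(\frac{1-\beta}{1+\beta}\Big)^{l-1},\qquad l=1,\dots,2K.$$
Since $\frac{1-\beta}{1+\beta}\ge e^{-3\beta}$, we have $\Lambda\le\ln8+6\beta K$.

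Give posteriors the affine coordinates $y_l$ defined by $\bar\xi_{l+1}=2\bar\mu_{l+1}(1+\beta y_l)$. For $i\le K$, put
$$v_i=\frac{y_{2i-1}+y_{2i}}2,\qquad z_i=\frac{y_{2i-1}-y_{2i}}2,\qquad Y=\frac1K\sum_{i=1}^Kv_i.$$
We use three facts.

**(G1)** The quantity $1+\beta Y$ is nonnegative and has mean $1/2$ under every scheme. Indeed, it is the average of the ratios $\bar\xi_{l+1}/(2\bar\mu_{l+1})$.

**(G2)** For $\sigma\in\{\pm1\}^K$, there is a posterior $\xi^\sigma$ with $v=0$ and $z=\sigma$, because the corresponding tails are nonincreasing and lie in $[0,1]$. The uniform distribution on $\{\xi^\sigma,\xi^{-\sigma}\}$ is $1$-consistent. By Lemma 2, if a monotone $f$ equals $1$ at both posteriors, its optimum is at least $1/2$.

**(G3)** Suppose that the expected utilities of the actions are affine in $y$, with coefficient vectors that are coordinatewise nondecreasing in the action. Then condition 1 of Definition 1 holds, because each $y_l$ is the mean of a nondecreasing function of the state.

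Let $g_1,\dots,g_{3K}$ be the functions $y_l+1+Y$ for $l\le2K$ and $v_i+Y$ for $i\le K$. Their coefficients lie in $[\frac1{2K},2]$, and they are nonnegative at every $\xi^\sigma$. Our types have actions $-3K,\dots,3$, with the following expected utilities:

- action $-r$, for $1\le r\le3K$, gives $-M(4K)^rg_r$, where $M$ is large;
- action $0$ gives $0$;
- actions $1,2,3$ give affine functions $\varphi_1,\varphi_2,\varphi_3$ with positive, nondecreasing coefficient vectors.

The sender gets $1$ from positive actions and $0$ from the others. By (G3), these types are ordered. A positive action is played at $\xi^\sigma$ whenever some $\varphi_j(\xi^\sigma)\ge0$. Moreover, if action $j>0$ is a best response at a posterior where $\varphi_j\le\kappa M$, for some $\kappa>0$, then
$$\varphi_j\ge0\quad\text{and}\quad g_r\ge-\kappa\ \text{ for all }r.\tag{3}$$

### A.4 Proof of Theorem 2

**Reduction.** Take an instance of Not-All-Equal 3-SAT on $K$ variables. For each clause, add a copy with all literals negated, obtaining $n$ clauses. The instance is positive exactly when some $\sigma$ satisfies all $n$ clauses, and in that case $-\sigma$ does too.

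Use the gadget with $\beta=1/(2K)$, so that $\Lambda\le6$, and let $\kappa=1/(4Kn)$. Identify variable $i$ and its negation with coordinates $2i-1$ and $2i$. For each clause $(l_1,l_2,l_3)$, create a type with
$$\varphi_j=(4K)^j(y_{l_j}-1+Y).$$
Choose $M$, of polynomial bit size, with $\varphi_j\le\kappa M$ throughout $\Xi$. Let $f$ be the average payoff of the $n$ types.

**Completeness.** If $\sigma$ satisfies all clauses, then $f(\xi^{\pm\sigma})=1$. By (G2), the optimum is at least $1/2$.

**Soundness.** Suppose no assignment satisfies all clauses. We claim that $f\le(1+\beta Y)/(1+\beta\kappa)$ everywhere. This is clear if $f=0$ or $Y\ge\kappa$.

Otherwise, (3) gives $v_i\ge-\kappa-Y\ge-2\kappa$ for all $i$. Averaging the first inequality shows that $Y\ge-\kappa$. Also,
$$v_i=KY-\sum_{i'\ne i}v_{i'}<3K\kappa\le\tfrac34.$$
So the literals $l$ with $y_l\ge3/4$ include no opposite pair, and some clause contains none of them. The type of that clause has $\varphi_j<0$ for all $j$. Therefore
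$$f\le1-\frac1n\le\frac{1-\beta\kappa}{1+\beta\kappa}\le\frac{1+\beta Y}{1+\beta\kappa},$$
which proves the claim. By (G1), the optimum is at most $\frac1{2(1+\beta\kappa)}\le\frac12-\frac1{32K^2n}$. □

## B Proofs omitted from Section 5

### B.1 Proof of Lemma 4

**Posteriors as Lipschitz functions.** Let $x_i=\ln(1/\bar\mu_i)$, so that $0=x_1<\dots<x_d\le\Lambda$. For $\xi\in\Xi$, define $\psi_\xi$ on $[0,\infty)$ by
$$\psi_\xi(x_i)=\ln\frac2{\bar\xi_i+\bar\mu_i}\in[0,\Lambda],$$
with linear interpolation, and with slope $1$ beyond $x_d$. This function is nondecreasing and vanishes at $0$. For $\mathbf w\in W$ and $x\ge0$,
$$\mathbb E_{\xi\sim\mathbf w}\,e^{x-\psi_\xi(x)}\le1.\tag{4}$$
Indeed, the left side equals $1$ at each $x_i$, is convex between consecutive $x_i$, and is constant beyond $x_d$.

Rotate the graph by setting $g_\xi(x+\psi_\xi(x))=\psi_\xi(x)-x$. Since $\psi_\xi$ is continuous and nondecreasing, $g_\xi$ is a well-defined $1$-Lipschitz function with $g_\xi(0)=0$. We encode its restriction $g$ to $[0,B]$.

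**The code.** The *dyadic intervals* are the $B$ unit intervals of $[0,B]$ and those obtained from them by repeated halving. Let $e_I$ be the supremum, over dyadic $I'\subseteq I$, of the uniform distance on $I'$ between $g$ and its chord on $I'$. Then $e_I\le|I|/2$. The set $\mathcal T_j=\{I:e_I>2^{-j}\}$ is therefore a finite forest closed under taking ancestors, and $\mathcal T_0$ is empty.

The *knots* of stage $j$ are $0,1,\dots,B$ and the midpoints of the intervals in $\mathcal T_j$. Round $g$ at the knots to the nearest multiple of $2^{-j}$, and interpolate linearly to obtain $\hat g_j$. Consecutive knots bound a dyadic interval outside $\mathcal T_j$, so
$$\|g-\hat g_j\|_\infty\le2^{1-j}.\tag{5}$$

The message of stage $j$ describes $\mathcal T_j$ by a depth-first traversal of $B+2|\mathcal T_j|$ bits. It then gives the rounded value at each of the $B+|\mathcal T_j|$ nonzero knots, using four bits per knot. Four bits suffice. For $j=0$, consecutive values are integers differing by at most $2$. For $j\ge1$, (5) places each value within $4.5\cdot2^{-j}$ of the already known $\hat g_{j-1}$.

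The messages of stages $0,\dots,j$ together form a prefix-free code of length at most $6\sum_{i\le j}(B+|\mathcal T_i|)$. Let $\mathcal P_j$ group the posteriors with the same codeword, and let $H(C)$ be its length. These partitions are finite and nested, and Kraft's inequality gives (a).

**Proof of (b).** For each $I$, the sum of $2^{-i}$ over the $i$ with $2^{-i}<e_I$ is at most $2e_I$. Hence
$$\sum_{j\le J}2^{-j}H(C_j(\xi))\le12\sum_{i\le J}2^{-i}(B+|\mathcal T_i|)\le24B+24\sum_{|I|\ge2^{-J}}e_I.\tag{6}$$

Let $c_I$ be the value of $g$ at the midpoint of $I$ minus the average of its values at the endpoints. The coefficient of $g'$ on the normalized Haar function of $I$ is $2c_I/\sqrt{|I|}$. Bessel's inequality gives $\sum_Ic_I^2/|I|\le B/4$.

On a dyadic interval, $g$ minus its chord is the uniformly convergent sum of hat functions of heights $c_{I'}$ over its dyadic subintervals $I'$. Hats of equal width have disjoint interiors. Thus
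$$e_I\le\sum_{k\ge0}\max\{|c_{I'}|:I'\subseteq I,\ |I'|=2^{-k}|I|\}.$$
Since $\sum_k2^{-k/2}<4$, Cauchy–Schwarz gives $e_I^2\le4\sum_{I'\subseteq I}(|I|/|I'|)^{1/2}c_{I'}^2$. Consequently,
$$\sum_I\frac{e_I^2}{|I|}\le4\sum_{I'}\frac{c_{I'}^2}{|I'|}\sum_{I\supseteq I'}\Big(\frac{|I'|}{|I|}\Big)^{1/2}\le4B.$$
The intervals with $|I|\ge2^{-J}$ have total length $B(J+1)$. By Cauchy–Schwarz again, the last sum in (6) is at most $2B\sqrt{J+1}$. This proves (b).

**Proof of (c).** Fix $i$ and $j$. Put $\varepsilon=2^{2-j}$ and $x^\circ=\max\{0,x_i-\varepsilon/2\}$. Let $\xi'\in C_j(\xi)$. By (5), $|g_\xi-g_{\xi'}|\le\varepsilon$ on $[0,B]$.

Let $z=x_i+\psi_{\xi'}(x_i)\le B$, and let $x$ solve $x+\psi_\xi(x)=z$. Then $x=(z-g_\xi(z))/2$ and $\psi_\xi(x)=(z+g_\xi(z))/2$, and the same formulas hold for $x_i$ and $\xi'$. Thus $x\ge x^\circ$ and
$$\psi_{\xi'}(x_i)\ge\psi_\xi(x)-\varepsilon/2\ge\psi_\xi(x^\circ)-\varepsilon/2.$$
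In terms of tails, $\bar\xi'_i+\bar\mu_i\le2e^{\varepsilon/2}e^{-\psi_\xi(x^\circ)}$.

Take the supremum over $\xi'\in C_j(\xi)$, and then the mean over $\xi\sim\mathbf w$. By (4), the mean $i$-th tail of $\xi^{C_j(\xi)}$ is at most
$$2e^{\varepsilon/2-x^\circ}-\bar\mu_i\le\big(1+2(e^\varepsilon-1)\big)\bar\mu_i.$$
By convexity, $2(e^\varepsilon-1)\le2^{1-j}(e^4-1)<\delta_j$. □

### B.2 Proof of Lemma 5

The minimizer $\mathbf q^t$ has full support, because $Q$ contains such a point and $x\ln x$ has slope $-\infty$ at $0$. First-order optimality gives, for $\mathbf q\in Q$,
$$G_t(\mathbf q)\ge G_t(\mathbf q^t)+\sum_j\frac1{\eta_j}\sum_{C\in\mathcal P_j}q(C)\ln\frac{q(C)}{q^t(C)}.$$
By the update rule and the log-sum inequality,
$$\begin{aligned}G_{t+1}(\mathbf q)-G_t(\mathbf q^t)&\ge\sum_j\frac1{\eta_j}\sum_{C\in\mathcal P_j}q(C)\ln\frac{q(C)}{q^t(C)(1-\eta_j\ell^t(C))}\\&\ge-\sum_j\frac{\ln(1-\eta_j\ell^t_j(\mathbf q^t))}{\eta_j}\ \ge\ \sum_j\ell^t_j(\mathbf q^t).\end{aligned}$$
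Take $\mathbf q=\mathbf q^{t+1}$ and sum over $t$. Property (a) gives $G_1\ge0$, so the algorithm's total loss is at most $\min_QG_{T+1}$. To bound $G_{T+1}(\mathbf q)$ as claimed, use $q(C)\ln q(C)\le0$ and the inequality $-\ln(1-\eta\ell)\le\eta(1+\eta)\ell$, valid for $\eta\le1/2$ and $\ell\in[0,1]$. □

### B.3 Proof of Theorem 4

We use the following result.

**Theorem (Shor [18]).** *Give $N\ge1$ independent uniform points in the unit square independent uniform signs. Consider the subsets of these points that are closed downward in the coordinatewise order. The maximum sum of signs over such subsets has expectation $\Omega(\sqrt N\log^{3/4}(1+N))$.*

Shor states this for the number of points left unmatched by a maximum up-right matching. The form above is equivalent, by Hall's theorem and symmetry.

**The instance.** Let $b=\lfloor L-\ln4\rfloor=\Theta(L)$, and let $k$ be a large integer. Take the prior with $\bar\mu_{i+2}=\frac12e^{-i/k}$ for $i=0,\dots,bk$. It has $\Lambda=b+\ln4\le L$.

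In each round, independently draw $x\in[0,b]$, $r\in[0,1]$ and $\sigma\in\{\pm1\}$, all uniformly. Put $i=\lfloor kx\rfloor+2$. The receiver's gain from *adopting* (the higher action) is $\mathbb I\{\theta\ge i\}-(1+\sigma r)\bar\mu_i$. The sender gets $1$ from adoption and $0$ otherwise. This type is ordered.

Given $i$, the adoption threshold for $\bar\xi_i$ is uniform on $[0,2\bar\mu_i]$. So $\xi$ leads to adoption with probability at most $\bar\xi_i/(2\bar\mu_i)$. Every algorithm therefore earns at most $T/2$ in expectation.

**The benchmark.** Let $h:[0,b]\to[0,\frac12]$ be $\frac12$-Lipschitz. Both functions $e^{-x}(1\pm h(x))$ are nonincreasing. Hence there are two posteriors with tails $(1\pm h(i/k))\bar\mu_{i+2}$, and their uniform mixture is a scheme. In round $t$, it earns at least
$$\mathbb I\{\sigma_t=-1\}+\frac{\sigma_t}2\,\mathbb I\{r_t<h(\lfloor kx_t\rfloor/k)\}.\tag{7}$$
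The first terms sum to $T/2$ in expectation. It remains to choose $h$ in hindsight.

For $l=1,\dots,b$, consider the rhombus with vertices $(l-1,\frac14)$, $(l-\frac12,0)$, $(l,\frac14)$ and $(l-\frac12,\frac12)$. It is an affine image of the unit square, under which the coordinatewise order becomes
$$(x,r)\le(x',r')\iff r'-r\ge|x'-x|/2.$$
Among the points $(x_t,r_t)$ in this rhombus, choose a downward closed set $S_l$ with the largest sum of signs. On $[l-1,l]$, let $h$ be the maximum of the lower boundary of the rhombus and the functions $r_t+\zeta-|x-x_t|/2$ for $t\in S_l$.

Almost surely, for small enough $\zeta>0$, this $h$ is $\frac12$-Lipschitz, takes values in $[0,\frac12]$ and equals $\frac14$ at the integers. The points of $S_l$ lie strictly below its graph, and the other points of the rhombus lie strictly above. We can choose $\zeta$ without looking at $k$ or at the signs outside the rhombi. Those signs then contribute mean zero to the second terms of (7).

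By dominated convergence, the expected sum of the second terms tends to $\frac12\sum_l\mathbb E\sum_{t\in S_l}\sigma_t$ as $k\to\infty$. The number of points in one rhombus is binomial with mean $T/(4b)\ge1/4$. By the Paley–Zygmund inequality, it exceeds half its mean with probability at least $1/20$. For large $k$, Shor's theorem now gives expected regret $\Omega(b\sqrt{T/b}\,\log^{3/4}(2+T/b))$. Some fixed sequence of types causes at least this regret.

**The uniform prior.** Let $b=\lfloor\log_2d\rfloor$. Draw $i$ uniformly among the states with $\bar\mu_i=2^l/d$, $0\le l<b$, and keep $r$ and $\sigma$ as before. For any $h\in\{0,\frac13\}^b$, there are two posteriors supported on these states and state $1$, with tails $(1\pm h_l)2^l/d$ at these states. Their uniform mixture is $0$-consistent. By Lemma 2 and the computation in (7), the expected regret is at least
$$\frac12\sum_l\mathbb E\Big(\sum_t\sigma_t\,\mathbb I\{l_t=l,\ r_t<\tfrac13\}\Big)^+=\Omega(\sqrt{bT}).\qquad\square$$

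### B.4 Proof of Theorem 5

Define $\preceq$ through the means of nondecreasing functions. Lemma 1 holds with the same proof.

**A greatest state exists.** Let $M=\lceil dT/\mu_\top\rceil$. Round every coordinate of $\xi$ other than $\top$ down to a multiple of $1/M$, and move the remainder to $\top$. The result dominates $\xi$ and lies in a grid of at most $(M+1)^d$ posteriors. Rounding a scheme produces a mean that is coordinatewise at most $(1+1/T)\mu$.

Let $Q$ consist of the distributions on the grid whose mean is coordinatewise at most $(1+2/T)\mu$. It contains a distribution of full support. After scaling by $1/(1+2/T)$, any member of $Q$ is completed to a scheme by one extra posterior, at a loss of at most $2/T$ per round.

Apply Lemma 5 with one level whose cells are the grid points, losses $1-f^t(\xi)$, and $H=d\log_2(M+1)$. The regret is at most $\eta T+H/\eta+2$. Take $\eta=\sqrt{H/T}$ if this is at most $1/2$. Otherwise the bound is trivial.

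**No greatest state exists.** We adapt the classical adversary for thresholds [17]. Let $p=\mu_{\theta'}+\mu_{\theta''}$. Let $\xi^x$ put mass $x$ on $\theta'$ and $1-x$ on $\theta''$. Choose an interval $I_1$ around $\mu_{\theta'}/p$ such that each $\xi^x$ with $x\in I_1$ can be induced with probability at least $7p/8$.

In round $t$, draw $c\in I_t$ and a sign $\sigma$ uniformly. The gain from adoption is $\sigma(1-c)$ in state $\theta'$, $-\sigma c$ in state $\theta''$, and $-4$ elsewhere. It is nondecreasing because $\theta'$ and $\theta''$ are maximal. The sender gets $1$ from adoption and $0$ otherwise. Set $I_{t+1}=\{x\in I_t:\sigma(x-c)\ge0\}$. For $x\in I_{T+1}$, every receiver adopts at $\xi^x$, so the benchmark is at least $7pT/8$.

Adoption requires posterior mass at least $4/5$ on $\{\theta',\theta''\}$. By Markov's inequality, this has probability at most $5p/4$ under any scheme. At each such posterior, almost surely at most one sign leads to adoption. The sender thus earns at most $5pT/8$ in expectation. □

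## C Proofs omitted from Section 6

### C.1 Proof of Theorem 6

Let $\varepsilon=\alpha/7$ and $\gamma=\varepsilon\mu_d$. Take $D$ from Lemma 3 and put $N=|D|$. Let $Q$ be the polytope of $6\varepsilon$-consistent distributions on $D$ with all coordinates at least $\gamma/N$. For any $\mathbf w\in W$, mixing its image under $\rho$ with weight $\gamma$ of the uniform distribution on $D$ gives a point $\mathbf q^\star\in Q$. It satisfies $f^t(\mathbf q^\star)\ge f^t(\mathbf w)-\varepsilon$.

In round $t$, the sender implements some $\mathbf q^t\in Q$. Let $r^t_\xi$ be her expected payoff given signal $s_\xi$. By Lemma 2, $r^t_\xi\ge f^t(\xi)$, and she earns at least $\langle\mathbf q^t,\mathbf r^t\rangle-6\varepsilon$ in expectation. If her realized payoff is $P^t$, then
$$\hat r^t_\xi=\frac{(1+6\varepsilon)P^t}{q^t_\xi}\,\mathbb I\{s_\xi\text{ is sent}\}$$
is a conditionally unbiased estimate of $r^t_\xi$, and $\mathbb E\|\hat{\mathbf r}^t\|_2^2\le2N^2/\gamma$.

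Let $\mathbf q^{t+1}$ be the Euclidean projection of $\mathbf q^t+\eta\hat{\mathbf r}^t$ onto $Q$. The standard bound for projected gradient ascent [21] gives
$$\mathbb E\sum_t\langle\mathbf q^\star-\mathbf q^t,\mathbf r^t\rangle\le\frac{\|\mathbf q^\star-\mathbf q^1\|_2^2}{2\eta}+\frac\eta2\sum_t\mathbb E\|\hat{\mathbf r}^t\|_2^2\le\frac1\eta+\frac{\eta N^2T}\gamma.$$
Optimizing $\eta$, we obtain $R^T\le7\varepsilon T+2N\sqrt{T/\gamma}$, which is the first claim.

Each projection is a convex quadratic program with $N$ variables and $O(N+d)$ constraints. Rounding its argument to polynomially many bits keeps the bit sizes bounded and changes the regret by $O(1)$.

Finally, write the bound as $\alpha T+e^{C\Lambda/\alpha}\sqrt T$. If $\alpha=4C\Lambda/\ln T$ is at most $1$, the second term is $T^{3/4}$, and the regret is $O(T\Lambda/\log T)$. Otherwise use $R^T\le T$. □

### C.2 Proof of Theorem 7

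As in lower bounds for unordered receivers [2], we hide profitable actions in one of exponentially many locations. Here this must be done while preserving monotonicity.

Use the gadget of Appendix A.3 with
$$K=\lceil16\ln T\rceil,\qquad\beta=\min\Big\{\frac12,\frac{L-\ln8}{6K}\Big\},\qquad\kappa=\frac1{18}.$$
Then $\Lambda\le L$. For $\sigma\in\{\pm1\}^K$, put $X_\sigma=\frac1K\sum_i\sigma_iz_i$. Type $\sigma$ has
$$\varphi_1=2Y+X_\sigma-1,\qquad\varphi_2=3(2Y-X_\sigma-1),\qquad\varphi_3=M(Y-\kappa).$$
Choose $M\ge9$ so that $\varphi_1,\varphi_2\le\kappa M$ on $\Xi$ for all $\sigma$. After multiplication by $2K$, the coefficients of the three functions lie in $\{1,3\}$, $\{3,9\}$ and $\{M\}$. So the type is ordered. Since $\varphi_1(\xi^\sigma)=\varphi_2(\xi^{-\sigma})=0$, fact (G2) shows that the benchmark is at least $T/2$.

**Actions 1 and 2 are hard to find.** Suppose one of them is a best response at $\xi$. Comparison with action $3$ gives $Y\le2\kappa$. Then (3) gives
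$$|X_\sigma|\ge1-4\kappa,\qquad y_l\ge-1-3\kappa,\qquad v_i\ge-3\kappa.$$
The two coordinates of pair $i$ are $v_i\pm z_i$, so $|z_i|\le1+3\kappa+v_i$. Let $z'_i$ be $z_i$ clipped to $[-1,1]$. Then $\frac1K\sum_i|z_i-z'_i|\le3\kappa+Y\le5\kappa$, and hence
$$\Big|\frac1K\sum_i\sigma_iz'_i\Big|\ge1-9\kappa=\frac12.$$
The vector $z'$ depends only on $\xi$. For fixed $\xi$ and uniform $\sigma$, Hoeffding's inequality bounds the probability of this event by $2e^{-K/8}\le2/T^2$.

**Coupling.** Deleting actions $1$ and $2$ gives a *null* type that does not depend on $\sigma$. It pays the sender only when $Y\ge\kappa$. By (G1) and Markov's inequality, every scheme earns at most $\frac1{2(1+\beta\kappa)}\le\frac12-\frac{\beta\kappa}4$ against it.

Run the algorithm against the null type and against a uniformly random type $\sigma$, with the same randomness. The $T$ posteriors realized in the null run are independent of $\sigma$. With probability at least $1-2/T$, neither action $1$ nor action $2$ is a best response of type $\sigma$ at any of them, and then the two runs coincide.

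The expected total payoff against type $\sigma$ is therefore at most $T/2-\beta\kappa T/4+2$. For some $\sigma$, the regret is at least $\beta T/72-2$, and $\beta=\Omega(\min\{1,L/\log T\})$. □
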